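\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ones}{\boldsymbol{\iota}}

\begin{document}

\title{\textbf{Input masks of linear recurrent networks:\\ Why is memory neutral to them?}}
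\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ballarin, Grigoryeva, and Ortega showed that a linear echo state network driven by a weakly stationary scalar input has the same memory curve for all input masks that make it controllable. Their proof diagonalizes the reservoir matrix, computes the covariances of the states, and cancels the mask from a closed-form expression. We prove the theorem in a few lines from the definitions. Every mask is the image of any given controllable mask under a polynomial in the reservoir matrix. This polynomial commutes with the dynamics and can therefore be moved into the readout. The proof uses no eigenbasis, characteristic polynomial, covariance matrix, or matrix inverse. It applies without change to non-diagonalizable reservoirs and to inputs that make the state covariance singular.
\end{abstract}

\tableofcontents

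\section{Introduction}

A recurrent neural network processes a sequence one entry at a time, so whatever it retains about the past has to be stored in its current state. The {\bfi memory capacity} (MC) of \cite{Jaeger} measures how well a linear readout recovers delayed inputs from that state. It is a standard tool in reservoir computing, where only the readout is trained and one would like to know how the remaining weights affect performance.

We consider linear networks with scalar inputs, whose fixed weights are a reservoir matrix $A$ and an input mask $\bC$. For white noise inputs, their total capacity is the rank of the Kalman controllability matrix \citep{Jaeger,GGO}. The main theoretical result of \cite{BGO} concerns the individual lags: under controllability, the entire memory curve is independent of $\bC$. This {\bfi input mask neutrality} is their Theorem~A.1, which covers weakly stationary inputs. Its white noise case, their Proposition~3.1, underlies the averaged subspace method that they propose for computing memory.\footnote{Statement numbers refer to the arXiv version of \cite{BGO}.}

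Earlier arguments bearing on neutrality fall into two strands. The first works in an eigenbasis of $A$. \cite{BGO} express in this basis both the state covariance and the covariance between states and inputs, and then cancel the coordinates of the mask from the least squares formula. They credit a continuous-time counterpart to \cite{HS}. Also by diagonalization, \cite{Guan} obtain a mask-free memory formula for inputs contaminated by correlated noise. \citet[Theorem~5]{dC} observe that in a diagonalized reservoir the input weights can be applied after the recurrence has been run.

The second strand works with the characteristic polynomial of $A$. In systems theory, it is classical that a controllable single-input system is isomorphic to a companion form determined by this polynomial \citep{Sontag}, and linear isomorphisms preserve capacities \citep{GGO}. The work closest to ours is \cite{Verzelli}, where the Cayley--Hamilton theorem is used to factor the state into the controllability matrix and an ``encoded input'' that does not involve the mask. Neutrality can be deduced from this factorization, and the idea of separating the mask from the dynamics at the level of the states is already present there and in \cite{dC}.

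Both strands begin by constructing a mask-free description of the network. Our contribution is a proof that omits this construction and compares two masks directly. Its one algebraic ingredient is a textbook property of cyclic vectors \citep[Section~7.1]{HK}, which here is just the definition of controllability: if $\bC,A\bC,\ldots,A^{N-1}\bC$ span the state space, then every vector equals $p(A)\bC$ for some polynomial $p$. We are not aware of an earlier proof of neutrality along these lines. None of the results reviewed above is used in it.

Section~\ref{sec:memory} fixes the model and the hypotheses. Section~\ref{sec:neutral} proves the theorem and derives from it the spectral formula for the memory curve. Section~\ref{sec:discussion} compares the proof with the earlier arguments, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app}, on which the proof does not rely, shows that controllability cannot be dropped.

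\subsection{Notation}

We write $\N=\{0,1,\ldots\}$ and $\Z_-=\{\ldots,-1,0\}$. Bold symbols are column vectors, and $\ones=(1,\ldots,1)^\top$. The set of real $N\times N$ matrices is $\M_N$. The transpose, conjugate transpose, operator norm, and spectral radius of $A$ are $A^\top$, $A^\ast$, $\|A\|$, and $\rho(A)$. Equalities between random variables hold almost surely.

\section{Linear Memory Capacity}
\label{sec:memory}

Let $(z_t)_{t\in\Z_-}$ be a real weakly stationary process with variance $\gamma(0)>0$. A {\bfi linear echo state network} with {\bfi reservoir matrix} $A\in\M_N$, {\bfi input mask} $\bC\in\R^N$, and {\bfi readout} $\bW\in\R^N$ is the system
\begin{equation*}
	\bx_t=A\bx_{t-1}+\bC z_t,\qquad y_t=\bW^\top\bx_t,\qquad t\in\Z_-.
\end{equation*}
As in \cite{BGO}, we assume that $\rho(A)<1$ and work with the stationary solution
\begin{equation}\label{eq:state}
	\bx_t(\bC):=\sum_{j=0}^\infty A^j\bC\,z_{t-j}.
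\end{equation}
This series converges absolutely in $L^2$, because $\rho(A)<1$ implies $\sum_j\|A^j\|<\infty$ and $\E[z_t^2]$ is constant. Throughout, $A$ and the input are fixed and only the mask varies.

\subsection{Memory Capacity}

For $\tau\in\N$, the {\bfi $\tau$-lag memory capacity} is
\begin{equation}\label{eq:MC}
	\MC_\tau(\bC):=1-\frac{1}{\gamma(0)}\min_{\bW\in\R^N}\E\Big[\big(z_{t-\tau}-\bW^\top\bx_t(\bC)\big)^2\Big].
\end{equation}
The minimum is attained, being the squared distance to a finite-dimensional subspace of $L^2$, and by stationarity it does not depend on $t$. The sequence $(\MC_\tau(\bC))_{\tau\in\N}$ is the {\bfi memory curve}, and its sum $\MC(\bC)$ is the {\bfi total memory capacity}.

One may also use {\bfi affine readouts} $a+\bW^\top\bx_t(\bC)$ in \eqref{eq:MC} and minimize over $a\in\R$ as well. For centered inputs this changes nothing. Put $\Gamma=\mathrm{Var}(\bx_t(\bC))$ and $\bg_\tau=\mathrm{Cov}(\bx_t(\bC),z_{t-\tau})$. With the best intercept, the mean squared error is $\gamma(0)-2\bW^\top\bg_\tau+\bW^\top\Gamma\bW$. Hence, if $\Gamma$ is invertible, the capacity with affine readouts equals
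\begin{equation}\label{eq:cov}
	\bg_\tau^\top\Gamma^{-1}\bg_\tau/\gamma(0).
\end{equation}
\cite{BGO} define memory by \eqref{eq:MC} and compute with \eqref{eq:cov}. We treat both conventions.

\subsection{Controllable Masks}
\label{sec:controllable}

\begin{definition}[{\bf Kalman condition}]
	A mask $\bC\in\R^N$ is {\bfi controllable} if the vectors $\bC,A\bC,\ldots,A^{N-1}\bC$ span $\R^N$.
\end{definition}

In terms of the Krylov matrices $K_m(\bC):=(\bC\,|\,A\bC\,|\cdots|\,A^{m-1}\bC)$, this says that $K_N(\bC)$ has rank $N$.

The theorem of \cite{BGO} is stated under the controllability assumptions of their Proposition~2.2. These require that $\rho(A)<1$, that $A$ have distinct eigenvalues, and that the Kalman condition hold. Two further conditions are listed there as equivalent to the last one. The first is that $A\bC,\ldots,A^N\bC$ form a basis. It implies the Kalman condition, since these vectors are the columns of $AK_N(\bC)$. The second is that $A$ be invertible and that $\bC$ be neither zero nor an eigenvector. This one does not imply the Kalman condition, and neutrality is false under it alone (Example~\ref{ex:counter}). The Kalman condition is thus the hypothesis to retain, and it is the one that the original proof uses (see Section~\ref{sec:spectral}).

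\section{Memory Under a Change of Mask}
\label{sec:neutral}

We first prove neutrality. We then use the resulting freedom in the choice of the mask to evaluate the memory curve.

\subsection{Input Mask Memory Neutrality}

The following statement contains Proposition~3.1 and Theorem~A.1 of \cite{BGO}. It requires neither that $A$ be diagonalizable nor that $\Gamma$ be invertible.

\begin{theorem}[{\bf Input mask neutrality}]\label{thm:main}
	Let $A\in\M_N$ satisfy $\rho(A)<1$, let the input be weakly stationary with positive variance, and let $\bC$ be a controllable mask. Then every mask $\bD\in\R^N$ satisfies
	\begin{equation*}
		\MC_\tau(\bD)\le\MC_\tau(\bC)\qquad\text{for all }\tau\in\N,
	\end{equation*}
	with equality if $\bD$ is also controllable. The same holds with affine readouts.
\end{theorem}

\begin{proof}
	Since $\bC$ is controllable, there are real numbers $b_0,\ldots,b_{N-1}$ such that $\bD=B\bC$ with $B:=\sum_{k=0}^{N-1}b_kA^k$. The matrix $B$ commutes with $A$ and acts continuously on square-integrable random vectors, so \eqref{eq:state} gives
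	\begin{equation}\label{eq:key}
		\bx_t(\bD)=\sum_{j=0}^\infty A^jB\bC\,z_{t-j}=B\sum_{j=0}^\infty A^j\bC\,z_{t-j}=B\,\bx_t(\bC).
	\end{equation}
	Hence any output $\bW^\top\bx_t(\bD)$ obtained with the mask $\bD$ is also obtained with the mask $\bC$, by using the readout $B^\top\bW$ (and the same intercept, if there is one). The minimal error in \eqref{eq:MC} is therefore no larger for $\bC$ than for $\bD$, that is, $\MC_\tau(\bD)\le\MC_\tau(\bC)$. If $\bD$ is controllable, exchanging $\bC$ and $\bD$ gives the reverse inequality.
\end{proof}

\subsection{The Spectral Formula for Memory Capacity}
\label{sec:spectral}

For white noise, \cite{BGO} deduce neutrality from an expression for $\MC_\tau$ in terms of the eigenvalues of $A$. Their expression can in turn be recovered from Theorem~\ref{thm:main} by picking a convenient mask.

Suppose that $A=V\Lambda V^{-1}$, where $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_N)$ has distinct diagonal entries. Comparing columns shows that
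\begin{equation*}
	K_N(\bC)=V\,\mathrm{diag}(V^{-1}\bC)\,\big(\ones\,|\,\Lambda\ones\,|\cdots|\,\Lambda^{N-1}\ones\big),
\end{equation*}
and the last factor is an invertible Vandermonde matrix. Thus $\bC$ is controllable exactly when $\mathrm{diag}(V^{-1}\bC)$ is invertible. This is the matrix that is inverted in the original proof.

Choose the columns of $V$ to be real for real eigenvalues and mutually conjugate for conjugate eigenvalues. Then $\bD:=V\ones$ is a real controllable mask, and $A^j\bD=V\Lambda^j\ones$. For this mask and a centered white noise input,
\begin{equation*}
	\bg_\tau=\gamma(0)V\Lambda^\tau\ones,\qquad
	\Gamma=\gamma(0)VLV^\ast,\qquad
	L:=\sum_{j=0}^\infty(\Lambda^j\ones)(\Lambda^j\ones)^\ast=\bigg(\frac{1}{1-\lambda_k\overline{\lambda}_l}\bigg)_{k,l=1}^N.
\end{equation*}
The matrix $L$ is positive definite because the vectors $\Lambda^j\ones$ span $\mathbb{C}^N$. By Theorem~\ref{thm:main} and \eqref{eq:cov}, every controllable mask $\bC$ satisfies
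\begin{equation*}
	\MC_\tau(\bC)=\MC_\tau(\bD)=\ones^\top(\Lambda^\ast)^\tau L^{-1}\Lambda^\tau\ones .
\end{equation*}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses the definitions of the state, of memory, and of controllability, together with the fact that $A$ commutes with its own powers. We now list what the earlier arguments require in addition.

The proof in \cite{BGO} needs formula \eqref{eq:cov}, a complex eigenbasis, the summation of the series for $\bg_\tau$ and $\Gamma$, and the inversion of a factorization of $\Gamma$. For correlated inputs, $\Gamma$ is a double series that is split into three parts. This route also presupposes that $\Gamma$ is invertible, which stationarity and controllability do not guarantee. For instance, if $z_t=\xi$ for all $t$ and a single random variable $\xi$, then $\bx_t(\bC)=(\mathbb{I}_N-A)^{-1}\bC\,\xi$ and $\Gamma$ has rank one.

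The factorizations of the state avoid covariances, but they first have to be established. To reach neutrality from that of \cite{dC}, one assumes that $A$ is diagonalizable, passes to an eigenbasis, shows that a controllable mask has no zero coordinate in it, and returns from complex to real readouts. The route through \cite{Verzelli} needs no diagonalizability. There, one reduces every power of $A$ by the Cayley--Hamilton theorem and forms $N$ auxiliary series from the resulting coefficients. Their convergence is proved by means of the companion matrix, after which \eqref{eq:state} is rearranged and $K_N(\bC)$ is absorbed into the readout. An appeal to the companion form of systems theory places the same algebra inside a cited theorem. In \eqref{eq:key}, the network with mask $\bC$ is itself the reference system, so no auxiliary system has to be built. The symmetry between the two masks also makes it unnecessary to show that $B$ is invertible.

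The argument does not depend on the target $z_{t-\tau}$, which may be replaced by any square-integrable random variable. Forecasting capacities are therefore neutral as well. It also applies to the subspace methods of \cite{BGO}, which approximate the memory curve by the diagonal of the orthogonal projector onto the row space of $K_m(\bC)$, $m\ge N$. Since $K_m(\bD)=BK_m(\bC)$, all controllable masks give the same row space. Any variation of this approximation between controllable masks is thus due to finite precision and not to the truncation at $m$ columns.

Finally, it is essential that the input be scalar, since a single polynomial need not carry several columns of one mask to those of another. With $N=1$, $A=0$, and two centered uncorrelated input channels, the masks $(1,0)$ and $(0,1)$ are both controllable, yet each recovers only its own channel.

\section{Conclusion}
\label{sec:conclusion}

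A linear network with a controllable mask can reproduce, by a change of readout alone, every output that the same reservoir produces with any other mask. Input mask neutrality follows at once, for all weakly stationary inputs and with no assumption on the spectrum of the reservoir matrix beyond $\rho(A)<1$.

\appendix

\section{Necessity of the Controllability Assumption}
\label{app}

We show that, for white noise, a mask that is not controllable never has the memory curve of a controllable one. This follows from the known rank formula \citep{Jaeger,GGO}, which we prove in order to keep the paper self-contained. The orthogonality argument is that of \cite{Dambre}; see also \citet[Proposition~4]{JK}.

\begin{proposition}[{\bf Total memory capacity}]\label{prop:rank}
	Let $\rho(A)<1$ and let the input be a centered white noise. Then $\MC(\bD)=\operatorname{rank}K_N(\bD)$ for every $\bD\in\R^N$. In particular, $\MC(\bD)=N$ if and only if $\bD$ is controllable.
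\end{proposition}

\begin{proof}
	Fix $t$. The variables $e_j:=z_{t-j}/\sqrt{\gamma(0)}$, $j\in\N$, are orthonormal in $L^2$. Let $S$ be the image of the linear map
	\begin{equation*}
		\bW\longmapsto\bW^\top\bx_t(\bD)=\sqrt{\gamma(0)}\sum_{j=0}^\infty(\bW^\top A^j\bD)\,e_j .
	\end{equation*}
	Its kernel is the orthogonal complement of $\operatorname{span}\{A^j\bD: j\in\N\}$. By the Cayley--Hamilton theorem this span is the column space of $K_N(\bD)$, so $r:=\dim S=\operatorname{rank}K_N(\bD)$. If $u_1,\ldots,u_r$ is an orthonormal basis of $S$, then \eqref{eq:MC} reads
	\begin{equation*}
		\MC_\tau(\bD)=1-\operatorname{dist}(e_\tau,S)^2=\sum_{i=1}^r\big(\E[u_ie_\tau]\big)^2 .
	\end{equation*}
	Each $u_i$ is a unit vector in the closed span of the $e_j$, so Parseval's identity gives $\sum_{\tau\in\N}(\E[u_ie_\tau])^2=1$. Summing over $i$ yields $\MC(\bD)=r$.
\end{proof}

\begin{example}[{\bf A mask that misses one mode}]\label{ex:counter}
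	Take $A=\mathrm{diag}(1/2,1/3,1/4)$, $\bC=(1,1,1)^\top$, and $\bD=(1,1,0)^\top$. The matrix $A$ is invertible with distinct eigenvalues, and neither mask is zero or an eigenvector. However, $K_3(\bC)$ is an invertible Vandermonde matrix, while $K_3(\bD)$ is the same matrix with its last row replaced by zeros. For white noise, Proposition~\ref{prop:rank} gives $\MC(\bC)=3$ and $\MC(\bD)=2$. The eigenvector condition recalled in Section~\ref{sec:controllable} therefore cannot replace the Kalman condition.
\end{example}

\end{document}
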